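# Shift Bribery over Social Networks: A Clique-Width Dichotomy for the Majority Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In shift bribery over a social network, introduced by Hota, Bandopadhyay and Dey, a shift bought from one voter is passed on to her neighbors. Efficient exact algorithms are known for a few kinds of networks, mostly with two candidates. We locate the boundary of tractability when the candidates and the cost functions are part of the input.

Let $\mathcal N$ be any recursively enumerable class of undirected networks with unit weights. Assuming $\mathsf{FPT}\ne\mathsf{W[1]}$, we prove that the problem under the majority rule is polynomial-time solvable on $\mathcal N$ **if and only if $\mathcal N$ has bounded clique-width**. The class need not have any closure property. If its clique-width is unbounded, the problem is $\mathsf{W[1]}$-hard parameterized by the number of voters, under both majority and plurality, even when every cost function is within one unit of a linear function.

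With a suitable width measure, the dichotomy extends to directed networks with weights from a fixed finite set of rationals, provided that the class is closed under reversing all arcs. We show that this proviso cannot be dropped.

## 1 Introduction

An election turns individual rankings into a collective decision, and a campaign tries to change that decision. *Shift bribery* [9] is a standard model of campaigning. A briber pays voters to move a preferred candidate up in their rankings and wants her to win within a budget. If voters act independently, the problem is easy for the majority rule: buy the cheapest first places.

Voters, however, talk to each other. Hota, Bandopadhyay and Dey [18] place them in a network and let every purchased shift also act on the neighbors of the bribed voter. They show that the resulting problem, Shift Bribery over Social Network (SBSN), is NP-complete already for two candidates. They then ask where the boundary between easy and hard networks lies. Under various restrictions on candidates and costs, they give algorithms for complete graphs, transitive tournaments, cluster graphs, directed paths, and graphs of small treewidth or small cluster vertex deletion number.

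A list of easy classes leaves open whether there are others. To rule them out, we need a reduction that works on networks it does not get to design. It may not add a gadget, delete an edge, or even add an isolated voter. We give such a reduction. It shows that every sufficiently complicated undirected network can be made to check arbitrary linear equations, using only the rankings and the prices.

### 1.1 Contributions

Throughout, the number of candidates and the cost functions are part of the input. Network classes are recursively enumerable, and every "only if" statement about tractability assumes $\mathsf{FPT}\ne\mathsf{W[1]}$.

1. **A dichotomy for undirected networks.** On a class of undirected unit-weight networks, SBSN under majority is polynomial-time solvable if and only if the class has bounded clique-width (Corollary 4.1). The same condition characterizes fixed-parameter tractability in the number of voters, for both majority and plurality. For example, distance-hereditary graphs are on the easy side and unit interval graphs on the hard side, by [15].

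2. **Directed and weighted networks.** For weights from a fixed finite set of rationals, we use the width of the influence matrix, which we call *influence-width*. It gives the same dichotomy for every class closed under reversal (Theorem 4.2). If only a class of host graphs is fixed, and the input may use any of their edges with any directions and weights, the boundary is treewidth (Corollary 4.2).

3. **Limits of the dichotomy.** Some directed class is polynomial-time solvable while its reversal is $\mathsf{W[1]}$-hard. The hardness theorem does not extend to exactly linear costs, and the polynomial-time algorithm does not extend to plurality (Section 4.6).

**Table 1.** When SBSN under majority is polynomial-time solvable, under the assumptions above.

| Networks | Weights | Polynomial exactly when |
|---|---|---|
| any undirected class | unit | clique-width is bounded |
| any class closed under reversal | fixed finite set of rationals | influence-width is bounded |
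| spanning subnetworks of a class of host graphs | arbitrary rationals | treewidth of the hosts is bounded |

The main work is the hardness proof. Large width gives a grid minor in a matroid associated with the network, but three obstacles separate this from an election.

- A majority can force conditions on only about half of the voters. We show that large width is always witnessed by a small part of the network (Section 4.1).
- Prices restrict the shifts that voters send, and not those they receive. We move the whole grid to the sending side (Section 4.2).
- The grid exists only modulo a prime, whereas shifts add up over the integers. There the wires of the grid interfere with one another. We cancel this interference exactly (Section 4.3).

### 1.2 Related Work

Elkind, Faliszewski and Slinko [9] introduced shift bribery. Bredereck et al. [1] studied its parameterized complexity, and Faliszewski, Manurangsi and Sornat [10] gave an approximation scheme for scoring rules. In combinatorial shift bribery [2], one action affects many voters. Other models of campaigning in networks appear in [17, 25]. The closest work is [18]. Its hardness proofs construct their own networks. With unit weights, all the classes listed above for which it gives algorithms have bounded influence-width.

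The form of our theorem follows Grohe's characterization of tractable bounded-arity homomorphism problems [16]. Cunningham and Geelen [5] solve nonnegative integer programs of bounded branch-width in pseudo-polynomial time, and Fomin et al. [12] prove lower bounds using specially constructed matrices. Our algorithm is a dynamic program in the style of [3, 5].

Several ingredients of the hardness proof have earlier sources. Courcelle and Oum [4] pass from clique-width to bipartite graphs and then to the matroid grid theorem [14], in order to prove undecidability results. Lemma 4.2 uses Geelen's blocking sequences [13], and the pattern in Lemma 4.3 is a weak form of the unavoidable matrices of [7]. Duron, Mählmann and Toruńczyk [8] find small witnesses of large rank-width in hereditary 2-well-quasi-ordered classes; Lemma 4.4 gives a weaker size bound with no assumption on the class. Choosing relay gains so that interference cancels is an idea from wireless communication; see, for example, [23].

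## 2 Preliminaries and Problem Definitions

We write $[\ell]=\{1,\dots,\ell\}$ and refer to [6] for parameterized complexity and treewidth. An election has $m$ candidates and a set $V$ of $n$ voters, each of whom ranks all candidates. Under *majority*, a candidate wins if at least $q=\lfloor n/2\rfloor+1$ voters rank her first. Under *plurality*, the candidate with the most first places wins, with ties broken by a fixed order.

A *network* $\mathcal G$ is a digraph on $V$ with positive rational arc weights $w(j,i)$. We put $w(i,i)=1$, and $w(j,i)=0$ for other non-arcs. An undirected edge stands for two opposite arcs. The *reversal* of $\mathcal G$ reverses all its arcs.

Let $c$ be the preferred candidate, and let $\tau_i$ be the number of candidates that voter $i$ ranks above $c$. A *shift vector* $s\in\{0,\dots,m-1\}^V$ gives voter $i$ the effective shift
$$s_i'=\sum_{j\in V}\lfloor s_j\,w(j,i)\rfloor ,$$
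and $c$ moves up by $\min\{s'_i,\tau_i\}$ positions in her ranking. She is *convinced* if $s_i'\ge\tau_i$.

**Problem Definition 2.1 (SBSN [18]).** The input is an election, a network, a candidate $c$, a budget $b$, and cost functions $\pi_i:\{0,\dots,m-1\}\to\mathbb N_0$ with $\pi_i(0)=0$, given as tables. Decide whether some shift vector with $\sum_i\pi_i(s_i)\le b$ makes $c$ win.

**Width.** Let $f$ be an integer-valued symmetric submodular function on the subsets of a finite set $E$, with $f(\emptyset)=0$ and $f(\{e\})\le1$ for all $e$. A *decomposition* is a tree with leaf set $E$ whose inner nodes have degree three. Each edge defines a cut $(X,E\setminus X)$. The width of the decomposition is the largest value $f(X)$ of these cuts, and the *width* of $f$ is the least width of a decomposition.

For every $S\subseteq E$ with $|S|\ge2$, every decomposition has a cut that is *balanced for $S$*: each side contains at least $|S|/3$ elements of $S$. A set $S$ is *well-linked* if $f(X)\ge\min\{|S\cap X|,|S\setminus X|\}$ for all $X$. Subsets of well-linked sets are well-linked.

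**Fact 2.1 (Oum and Seymour [20]).** If $f$ has width greater than $K$, it has a well-linked set of size $K$. If $f$ has width at most $k$, a decomposition of width at most $3k+1$ can be found with $2^{O(k)}|E|^{O(1)}$ steps and evaluations of $f$.

For an undirected graph, let $\rho(X)$ be the rank over $\mathbb F_2$ of the adjacency matrix between $X$ and $V\setminus X$. The width of $\rho$ is the *rank-width* $\mathrm{rw}$. The clique-width lies between $\mathrm{rw}$ and $2^{\mathrm{rw}+1}-1$ [20]. This is all we need to know about clique-width.

**Matrices and matroids.** Let $A$ be a matrix over $\mathbb F_p$. Let $E$ be the disjoint union of its row and column indices, and let $\hat A$ be the $E\times E$ matrix $\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$. For $X\subseteq U\subseteq E$ and disjoint $P,Q\subseteq U$, put
$$\lambda_U(X)=\operatorname{rk}\hat A[X,U\setminus X],\qquad \kappa_U(P,Q)=\min_{P\subseteq X\subseteq U\setminus Q}\lambda_U(X).$$
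Enlarging $U$ cannot decrease $\kappa_U(P,Q)$. Let $A_U$ be the submatrix formed by the rows and columns in $U$. Its *width* is the width of $\lambda_U$.

Let $M_U$ be the matroid on $U$ represented by $[I\mid A_U]$, where the columns of $I$ are named after the rows. We use the following standard facts [21].

- The function $\lambda_U$ is the connectivity function $r(X)+r(U\setminus X)-r(U)$ of $M_U$. So the width of $A_U$ is the branch-width of $M_U$, up to a conventional additive one.
- Removing a row of $A_U$ contracts that element, and removing a column deletes it. Transposing $A_U$ dualizes $M_U$.
- Every minor of a matroid $M$ has the form $M/X\backslash Y$ with $X$ independent and $Y$ coindependent. Then $X\cup B$ is a basis of $M$ for every basis $B$ of the minor.

**Fact 2.2 (Tutte [24]).** The matroid $M_U$ has a minor on $P\cup Q$ whose connectivity function takes the value $\kappa_U(P,Q)$ at $P$.

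**Fact 2.3 (Geelen, Gerards and Whittle [14]).** For every prime $p$ and planar graph $\Gamma$, every $\mathbb F_p$-representable matroid of sufficiently large branch-width has a minor isomorphic to the cycle matroid $M(\Gamma)$.

**Definition 2.1 (Influence-width).** Fix a finite set $\Omega$ of positive rational weights with $1\in\Omega$. Fix a common denominator $D$ and a prime $p>D\max\Omega$. The *influence matrix* of a network with weights in $\Omega$ is the integer matrix $A_{ij}=D\,w(j,i)$. The *influence-width* $\mathrm{iw}(\mathcal G)$ is the width of $A$ over $\mathbb F_p$.

Each voter thus appears twice, as a row (receiver) and as a column (sender). For unit weights we take $D=1$ and $p=2$. Reversal transposes $A$ and so preserves influence-width.

## 3 Results: Classical Complexity

### 3.1 Networks of bounded influence-width

Suppose we are given a decomposition of the rows and columns and a set $W\subseteq V$. We compute, for every $h$, the least cost of convincing exactly $h$ voters of $W$.

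Root the decomposition at the middle of an edge. Let $R_t$ and $J_t$ be the rows and columns below a node $t$. We write $\oplus$ for addition truncated at $m-1$. Truncation does not affect who is convinced.

Shifts on $J_t$ have an *export* $y$, with $y_i=\bigoplus_{j\in J_t}\lfloor s_jw(j,i)\rfloor$ for $i\notin R_t$. Shifts outside $J_t$ have an *import* $z$, with $z_i=\bigoplus_{j\notin J_t}\lfloor s_jw(j,i)\rfloor$ for $i\in R_t$. Let $\Delta$ bound the number of possible exports and imports at any node. They can be listed in time polynomial in $\Delta$ and the input size by adding one sender at a time, because every partial sum is itself possible.

**DP state.** Let $DP[t,y,z,h]$ be the least cost of shifts on $J_t$ that have export $y$ and, together with the import $z$, convince exactly $h$ voters of $W\cap R_t$. Infeasible states have value $\infty$.

**Leaf.** At a column $j$, try all values of $s_j$; here $h=0$. At a row $i$, the cost and the export are zero. Here $h=1$ if $i\in W$ and $z_i\ge\tau_i$, and $h=0$ otherwise.

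**Join node.** If $t$ has children $t_1,t_2$, then $DP[t,y,z,h]$ is the minimum of
$$DP\big[t_1,y^1,(z\oplus y^2)|_{R_{t_1}},h_1\big]+DP\big[t_2,y^2,(z\oplus y^1)|_{R_{t_2}},h_2\big]$$
over all $h_1+h_2=h$ and all exports $y^1,y^2$ with $y^1\oplus y^2=y$ outside $R_t$. This is correct because each sender outside $J_{t_1}$ lies either in $J_{t_2}$ or outside $J_t$, and symmetrically for $t_2$.

**Root.** Exports and imports are empty, and the table holds the required costs.

**Theorem 3.1.** On networks with weights in $\Omega$ and influence-width at most $k$, SBSN under majority can be solved in time $m^{O(p^{3k})}|\mathcal I|^{O(1)}$, where $|\mathcal I|$ is the input size. On networks with arbitrary rational weights whose underlying graph has treewidth at most $k$, it can be solved in time $m^{O(k)}|\mathcal I|^{O(1)}$. For plurality, both bounds hold with an additional factor $2^n$.

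*Proof.* For majority, take $W=V$ and $h\ge q$. For plurality, try every $W$ such that $c$ wins when exactly $W$ is convinced, and take $h=|W|$. Convincing further voters never hurts $c$. It remains to bound $\Delta$.

For influence-width $k$, use the decomposition of Fact 2.1. The matrix $A[V\setminus R_t,J_t]$ has at most $p^{3k+1}$ distinct rows modulo $p$. Its entries lie in $[0,p)$, so the same holds over the integers. Equal rows receive equal exports, and imports are treated in the same way. Hence $\Delta\le m^{p^{3k+1}}$.

For treewidth $k$, compute a tree decomposition of width $O(k)$ in time $2^{O(k)}n^{O(1)}$ [6]. Attach each voter as a leaf to a bag containing her. Duplicating bags and removing superfluous nodes turns this into a decomposition of $V$. For each of its cuts $(X,V\setminus X)$, some bag $B$ meets every arc across the cut. Split every leaf into its row and its column. An export from $X$ is determined by the shifts on $B\cap X$ and its own entries on $B\setminus X$. Imports are symmetric, and the new leaves have at most $m$ exports or imports. Hence $\Delta\le m^{O(k)}$. ∎

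### 3.2 Undirected networks

A decomposition of $A$ may place the row and the column of a voter far apart. For undirected networks this gains only a constant factor.

**Lemma 3.1.** Every undirected unit-weight network satisfies $\mathrm{iw}\le\max\{1,2\,\mathrm{rw}\}$ and $\mathrm{rw}\le14\,\mathrm{iw}+1$.

*Proof.* For the first bound, split each leaf of an optimal decomposition for $\rho$ into a row and a column.

For the second, fix a decomposition of $A$ of width $k=\mathrm{iw}\ge1$. Suppose that $\mathrm{rw}>14k+1$. Then $\rho$ has a well-linked set $S$ of size $14k+1$. Take a cut that is balanced for the rows of $S$, and let one side have rows $R$ and columns $J$. Thus
$$\operatorname{rk}A[R,V\setminus J]+\operatorname{rk}A[V\setminus R,J]\le k.\tag{1}$$
Partition $V$ into $V_1=R\cap J$, $V_0=V\setminus(R\cup J)$, $P=R\setminus J$ and $Q=J\setminus R$. Since $A$ is symmetric, (1) gives
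$$\rho(V_1)\le\operatorname{rk}A[V_1,V\setminus J]+\operatorname{rk}A[V\setminus R,V_1]\le k,$$
and likewise $\rho(V_0)\le k$. It also gives $\operatorname{rk}A[P,P]+\operatorname{rk}A[Q,Q]\le k$.

Each of $V_0,V_1$ misses at least $|S|/3>k$ elements of $S$. By well-linkedness, each contains at most $k$ of them. So $S'=S\cap(P\cup Q)$ has more than $12k$ elements.

Represent each voter of $P$ by her row and each voter of $Q$ by her column. Take a second cut, balanced for the representatives of $S'$. It partitions $P\cup Q$ into sets $X,Y$, each containing more than $4k$ elements of $S$, and
$$\operatorname{rk}A[X\cap P,Y\cap Q]+\operatorname{rk}A[Y\cap P,X\cap Q]\le k.$$
Adding up the four blocks of $A[X,Y]$ and using symmetry, we get $\operatorname{rk}A[X,Y]\le2k$. Hence $\rho(X)\le2k+\rho(V_0)+\rho(V_1)\le4k$, which contradicts well-linkedness. ∎

## 4 Results: Parameterized Hardness

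### 4.1 A small submatrix of large width

In this subsection $A$ is any matrix over $\mathbb F_p$, with $E$, $\lambda_U$ and $\kappa_U$ as in Section 2. We first restate Fact 2.2 for matrices.

**Lemma 4.1.** For disjoint $P,Q\subseteq U\subseteq E$ there is an $E\times E$ matrix $F$ over $\mathbb F_p$ such that $\operatorname{rk}F[P,Q]=\kappa_U(P,Q)$, and $\lambda_{U'}(X)=\operatorname{rk}F[X,U'\setminus X]$ whenever $U'\supseteq U$ and $X\subseteq U'$.

*Proof.* Write the minor from Fact 2.2 as $M_U/X_0\backslash Y_0$, with $X_0$ independent and $Y_0$ coindependent. Let $B$ consist of a basis of this minor, the set $X_0$, and all rows outside $U$. Then $B$ is a basis of $M_E$. Represent $M_E$ as $[I\mid A']$ with the identity on $B$, and put $F=\hat{A'}$.

Both the chosen minor and every $M_{U'}$ with $U'\supseteq U$ arise from $M_E$ by contracting elements of $B$ and deleting elements outside $B$. So they are represented by the corresponding submatrices of $A'$, and both claims follow. ∎

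The next lemma keeps a small part of a large connectivity using few rows and columns.

**Lemma 4.2.** If $\kappa_E(P,Q)\ge\theta\ge2\ell$, then some $U\supseteq P\cup Q$ satisfies $\kappa_U(P,Q)\ge\ell$ and $|U\setminus(P\cup Q)|\le2\ell|E|/\theta$.

*Proof.* Start with $U=P\cup Q$. It suffices to show that if $j=\kappa_U(P,Q)<\ell$, then adding at most $2|E|/\theta$ elements increases $j$.

Take $F$ from Lemma 4.1. Choose $P_0\subseteq P$ and $Q_0\subseteq Q$ of size $j$ with $F[P_0,Q_0]$ nonsingular. On $E'=E\setminus(P_0\cup Q_0)$, form the Schur complement
$$F'=F[E',E']-F[E',Q_0]\,F[P_0,Q_0]^{-1}F[P_0,E'].$$
For disjoint $X\supseteq P$ and $Y\supseteq Q$ we have
$$\operatorname{rk}F[X,Y]=j+\operatorname{rk}F'[X\setminus P_0,Y\setminus Q_0].\tag{2}$$
Consider the digraph on $E'$ with an arc $u\to v$ whenever $F'_{uv}\ne0$.

Suppose that $Z\subseteq E'$ meets every path from $P\setminus P_0$ to $Q\setminus Q_0$. Let $X$ consist of $P$ and all vertices reachable from $P\setminus P_0$ by paths avoiding $Z$. Then $X\cap Q=\emptyset$, and every arc leaving $X$ has an end in $Z$. By (2), $\theta\le\lambda_E(X)\le j+|Z|$.

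Menger's theorem now gives at least $\theta-j\ge\theta/2$ vertex-disjoint paths from $P\setminus P_0$ to $Q\setminus Q_0$. One of them has at most $2|E|/\theta$ vertices. Add them to $U$ to obtain $U'$. Every $X$ with $P\subseteq X\subseteq U'\setminus Q$ is left by an arc of this path, so (2) gives $\lambda_{U'}(X)\ge j+1$. ∎

**Lemma 4.3.** If $\kappa_U(P,Q)\ge p^h$, there are $h$ disjoint pairs in $P\times Q$ with the following property. For every $U'\supseteq U$, every $X\subseteq U'$ separates at most $2\lambda_{U'}(X)+2$ of the pairs.

*Proof.* Take $F$ from Lemma 4.1, and keep $p^h$ distinct columns of $F[P,Q]$. For $i=1,\dots,h$, do the following. Choose a row $u_i$ that is not constant on the remaining columns, and let $a_i$ be its most frequent value there. Choose a remaining column $v_i$ with $F[u_i,v_i]\ne a_i$. Then keep only the columns with value $a_i$ in row $u_i$. At least a $1/p$ fraction survives each step, so all $h$ steps are possible. The pairs $(u_i,v_i)$ are disjoint.

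The matrix $(F[u_i,v_j]-a_i)_{i,j}$ is triangular with nonzero diagonal. It differs from $(F[u_i,v_j])_{i,j}$ by a matrix of rank at most one. So if $e$ pairs have $u_i\in X$ and $v_i\notin X$, then $\lambda_{U'}(X)\ge e-1$. The same argument applies to $U'\setminus X$. ∎

**Lemma 4.4.** For every $k$ there is $K=K(k,p)$ such that, if $A$ has width greater than $K$, then some $A_U$ with $|U|\le|E|/4$ has width greater than $k$.

*Proof.* Choose $r\ge1$ so large that $L=2^r$ and $g=6(k+1)r+1$ satisfy $L\ge12(k+1)g^2$. Define
$$h_r=g,\qquad h_{i-1}=48\,r\,p^{h_i}\quad(i=r,\dots,1),\qquad K=12h_0.$$
By Fact 2.1, $\lambda_E$ has a well-linked set of size $K$. Let $S$ be a subset of it of size $h_0$, so that $|S|\le|E|/12$. Begin with $U=S$, and regard each element of $S$ as a *cluster*.

In round $i=1,\dots,r$ there are $h_{i-1}$ clusters. Pick one element from each, and divide these elements into halves $P,Q$. Well-linkedness gives $\kappa_E(P,Q)\ge24rp^{h_i}$. By Lemma 4.2, adding at most $|E|/(12r)$ elements to $U$ ensures $\kappa_U(P,Q)\ge p^{h_i}$. Lemma 4.3 then gives $h_i$ pairs. Merge the two clusters of each pair, and discard the other clusters.

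We end with $g$ clusters of size $L$, each connected by the chosen pairs. Any two clusters $P,Q$ have $\kappa_E(P,Q)\ge L$. For every two of them, apply Lemma 4.2 to ensure $\kappa_U(P,Q)\ge k+1$. This adds at most $g^2(k+1)|E|/L\le|E|/12$ elements. In total, $|U|\le|E|/4$.

Suppose that $A_U$ has width at most $k$. Then some $X$ with $\lambda_U(X)\le k$ is balanced for the union of the $g$ clusters. It separates at most $(2k+2)r<g/3$ chosen pairs, so it splits fewer than $g/3$ clusters. By balance, each side contains a whole cluster. These two clusters have $\kappa_U\ge k+1$, a contradiction. ∎

### 4.2 Finding a crossbar

For $t\ge2$, let $\Gamma_t$ be the grid with $t$ rows and $2t$ columns, together with one more vertex joined to both ends of every row. This graph is planar. For $\alpha,\beta\in[t]$, mark the edge $e_{\alpha\beta}$ between $(\alpha,2\beta-1)$ and $(\alpha,2\beta)$. Let $Z$ be the set of marked edges. The matroid $M(\Gamma_t)$ has the following two minors on $Z$.

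- Delete the vertical edges and contract the other unmarked edges. The result $N_1$ is the direct sum of the $t$ circuits $\{e_{\alpha1},\dots,e_{\alpha t}\}$.
- Contract the vertical edges and delete the other unmarked edges. The result $N_2$ is the direct sum of the $t$ parallel classes $\{e_{1\beta},\dots,e_{t\beta}\}$.

**Definition 4.1.** An integer matrix is a *$t$-crossbar* if it has no zero column, its rows are linearly independent modulo $p$, and its column matroid over $\mathbb F_p$ has an $M(\Gamma_t)$-minor. We identify $Z$ with the corresponding columns.

**Lemma 4.5.** Fix $t\ge2$. If $\mathrm{iw}(\mathcal G)$ is large enough, then the influence matrix of $\mathcal G$ or of its reversal has a $t$-crossbar as a submatrix, with row set $R$ and column set $J$ satisfying $|R|+|J|\le n/2$.

*Proof.* Let $\Gamma$ be a grid that has both $\Gamma_t$ and a planar dual $\Gamma_t^*$ as minors. Form $\Gamma'$ by replacing each edge $uv$ of $\Gamma$ with a copy of $\Gamma$, identifying $u,v$ with the ends of one edge of the copy. Then $\Gamma'$ is planar.

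Every red–blue coloring of the edges of $\Gamma'$ has a monochromatic $\Gamma$-minor. This is clear if some copy is entirely red. Otherwise each copy has a blue edge, which by 2-connectivity lies on a $u$–$v$ path in that copy. Keep this edge, contract the rest of the path, and delete the rest of the copy.

The influence matrix has $2n$ rows and columns in total. By Lemma 4.4 and Fact 2.3, some $M_U$ with $|U|\le n/2$ has an $M(\Gamma')$-minor. Color its elements according to whether they are rows or columns. We obtain an $M(\Gamma)$-minor consisting only of columns or only of rows.

In the first case, $M_U$ has an $M(\Gamma_t)$-minor consisting of columns. In the second, it has an $M(\Gamma_t^*)$-minor consisting of rows. Passing to the reversal transposes the matrix and dualizes the matroid, which brings us to the first case.

In forming this minor, every row element is contracted or deleted. Let $R$ be the set of deleted row elements, and let $J$ be the set of columns in $U$. Performing the operations on row elements first leaves the column matroid of $A[R,J]$, which therefore has an $M(\Gamma_t)$-minor. Finally, restrict $R$ to a row basis modulo $p$ and remove the zero columns. The minor survives because $\Gamma_t$ has no loops. ∎

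### 4.3 Checking linear equations with a crossbar

Modulo $p$, the minor $N_1$ distributes $t$ inputs along the rows of the grid, and $N_2$ takes sums along its columns. Over $\mathbb Q$, every input may leak into every sum. We correct this by choosing a multiplier at each of the $t^2$ crossings. Below, $\|\cdot\|$ is the largest absolute value of an entry.

**Lemma 4.6.** From a $t$-crossbar $H$ with column set $J$, one can compute sets $Y_1,Y_2\subseteq J$ and positive integers $\delta,\eta$ with the following property. For every nonzero $T\in\mathbb Z^{t\times t}$, one can then compute in polynomial time a vector $g\in\mathbb Q^Z$ for which (a) and (b) hold.

Call $(x,y)\in\mathbb Q^J\times\mathbb Q^J$ *consistent* if $Hx=Hy=0$ and
$$x_j=0\ \ (j\in Y_1),\qquad y_j=0\ \ (j\in Y_2),\qquad y_j=g_jx_j\ \ (j\in Z).\tag{3}$$
Call $(x_{e_{11}},\dots,x_{e_{t1}})$ its *input*.

- **(a)** The input $u$ of every consistent pair satisfies $Tu=0$.
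- **(b)** If $u\in\mathbb Z^t$ and $Tu=0$, then $\delta u$ is the input of an integral consistent pair with $\|x\|,\|y\|\le\eta\|T\|\,\|u\|$.

*Proof.* Let $M$ be the column matroid of $H$ over $\mathbb F_p$. For $i=1,2$, write $N_i=M/X_i\backslash Y_i$ with $X_i$ independent and $Y_i$ coindependent. Take the bases $B_1=\{e_{\alpha\beta}:\beta>1\}$ of $N_1$ and $B_2=\{e_{1\beta}:\beta\in[t]\}$ of $N_2$.

The rows of $H$ are independent modulo $p$. So the columns $X_i\cup B_i$ form a square matrix whose determinant is not divisible by $p$. Multiply $H$ on the left by the rational inverse of this matrix. The resulting entries have denominators prime to $p$, so they can be reduced modulo $p$.

Now set the variables of $Y_i$ to zero. The equations indexed by $X_i$ merely express the variables of $X_i$ as linear functions of those of $Z$. The equations indexed by $B_i$ involve only $Z$. Modulo $p$ they are the standard representation of $N_i$ with respect to $B_i$, whose nonzero entries are given by the fundamental circuits. We obtain rational matrices $\Phi$ and $\Psi$, with denominators prime to $p$, as follows.

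- The solutions of $Hx=0$ that vanish on $Y_1$ correspond linearly and bijectively to their inputs $u\in\mathbb Q^t$, and $x_Z=\Phi u$. The entry $\Phi[e_{\alpha\beta},\alpha']$ is nonzero modulo $p$ exactly when $\alpha=\alpha'$.
- A vector $y_Z$ extends to a solution of $Hy=0$ vanishing on $Y_2$ exactly when $\Psi y_Z=0$, and the extension is linear in $y_Z$. The entry $\Psi[\beta',e_{\alpha\beta}]$ is nonzero modulo $p$ exactly when $\beta=\beta'$.

Consider the linear map $g\mapsto\Psi\operatorname{diag}(g)\Phi$ from $\mathbb Q^Z$ to $\mathbb Q^{t\times t}$. The $(\beta,\alpha)$ entry of the image is
$$\sum_{e\in Z}\Psi[\beta,e]\,\Phi[e,\alpha]\,g_e .$$
The coefficient of $g_e$ is nonzero modulo $p$ exactly when $e=e_{\alpha\beta}$. So, modulo $p$, the $t^2\times t^2$ matrix of this map is diagonal with nonzero diagonal entries. Its determinant is therefore a nonzero rational number. Hence there is a unique $g$, depending linearly on $T$, such that
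$$\Psi\operatorname{diag}(g)\,\Phi=T\quad\text{over }\mathbb Q.$$

A consistent pair satisfies $0=\Psi y_Z=\Psi\operatorname{diag}(g)\Phi u=Tu$. This proves (a).

Conversely, let $Tu=0$. Take the solution $x$ with input $u$, and extend $y_Z=\operatorname{diag}(g)\Phi u\in\ker\Psi$ to $y$. This pair is consistent. The vector $x$ is linear in $u$ and $y$ is bilinear in $(T,u)$, with rational coefficients that depend only on $H$. Let $\delta$ be a common denominator of all these coefficients, and let $\eta$ be $\delta$ times the sum of their absolute values. Then $(\delta x,\delta y)$ proves (b). ∎

### 4.4 The reduction

We reduce from Clique, which is $\mathsf{W[1]}$-hard parameterized by the clique size. Let $G$ be a simple graph on $[N]$, let $k\ge2$, and put $t=k+\binom k2$. Suppose we have a network whose influence matrix contains a $t$-crossbar $H=A[R,J]$ with $|R|+|J|\le n/2$.

**Equations.** Take $k$ unknowns $u_a$, for $a\in[k]$, with domain $[N]$. For $a<a'$, take an unknown $u_{aa'}$ with domain $\{v+Nv': v,v'\text{ adjacent in }G\}$. Impose the equations
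$$u_{aa'}=u_a+Nu_{a'}.$$
The map $(v,v')\mapsto v+Nv'$ is injective on $[N]^2$. So these equations have a solution within the domains if and only if $G$ has a $k$-clique. Number the unknowns $1,\dots,t$, and add zero rows to write the system as $Tu=0$ with $T$ square. We have $\|T\|=N$, and $\|u\|\le2N^2$ within the domains.

**Lists.** Apply Lemma 4.6. Let $\sigma$ be the largest row sum of $H$, and put
$$\nu=2\eta N^3,\qquad\Lambda=\sigma\nu+1,\qquad\mu=(\Lambda+1)\nu .$$
For $j\in J$, let $L_j$ be the set of numbers $x_j+\Lambda y_j$, where $x_j,y_j$ are integers in $[-\nu,\nu]$ satisfying the conditions of (3) that concern $j$. If $j=e_{\alpha1}$, we also require that $x_j/\delta$ lie in the domain of the $\alpha$-th unknown. Thus $L_j\subseteq[-\mu,\mu]$.

**Lemma 4.7.** The graph $G$ has a $k$-clique if and only if $Hz=0$ for some $z\in\prod_{j\in J}L_j$.

*Proof.* ($\Rightarrow$) Take the pair from Lemma 4.6(b), and put $z=x+\Lambda y$.

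($\Leftarrow$) Write $z=x+\Lambda y$ as in the definition of the lists. Then $Hx=-\Lambda Hy$, the vector $Hy$ is integral, and $\|Hx\|\le\sigma\nu<\Lambda$. Hence $Hx=Hy=0$, and $(x,y)$ is consistent. By Lemma 4.6(a), its input divided by $\delta$ solves $Tu=0$ within the domains. ∎

**The election.** Put $\xi=\sigma\mu+1$ and
$$\tau_i=\xi\sum_{j\in J}A_{ij}\ \ (i\in R),\qquad b=D\sum_{i\in R}\tau_i,\qquad m=pb+2.$$
The rows of $H$ are nonzero, so $\xi\le\tau_i\le b/D$ for $i\in R$. One of the $m$ candidates is a rival $d$, who precedes $c$ in the tie-breaking order. There are three kinds of voters.

- Each voter $i\in R$ ranks $d$ first and has exactly $\tau_i$ candidates above $c$.
- Some $q-|R|$ voters outside $R\cup J$ rank $c$ first. They exist because $n-|R|-|J|\ge n/2\ge q-|R|$.
- The remaining $n-q$ voters are *opponents*. They rank $d$ first and $c$ last.

For $j\in J$, put $\gamma_j=\sum_{i\in R}A_{ij}\ge1$ and $S_j=\{D(\xi+z):z\in L_j\}$. The members of $S_j$ lie between $1$ and $2D\xi\le m-1$. Define
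$$\pi_j(s)=\begin{cases}\gamma_j s&\text{if }s\in S_j\cup\{0\},\\ \gamma_j s+1&\text{otherwise.}\end{cases}$$
For $j\notin J$, put $\pi_j(s)=(b+1)s$. All these functions are nondecreasing.

**Lemma 4.8.** Under majority, and also under plurality, this is a yes-instance if and only if $Hz=0$ for some $z\in\prod_{j\in J}L_j$.

*Proof.* ($\Leftarrow$) Put $s_j=D(\xi+z_j)$ for $j\in J$, and $s_j=0$ otherwise. For $j\in J$, the product $s_jw(j,i)=A_{ij}(\xi+z_j)$ is an integer. So every $i\in R$ has $s_i'=\tau_i+(Hz)_i=\tau_i$, and $c$ gets at least $q$ first places. The cost is $\sum_{i\in R}\sum_{j\in J}A_{ij}s_j=b$.

($\Rightarrow$) Let $s$ be a successful shift vector within budget. It vanishes outside $J$, and $\sum_js_j\le b$. All weights are below $p$, so every effective shift is at most $pb<m-1$. Thus no opponent is convinced. Every unconvinced voter ranks $d$ first, so under either rule $c$ needs $q$ first places. Hence all voters of $R$ are convinced, and $D\tau_i\le\sum_{j\in J}A_{ij}s_j$ for each $i\in R$. Summing these inequalities gives
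$$b=D\sum_{i\in R}\tau_i\le\sum_{j\in J}\gamma_js_j\le\sum_{j\in J}\pi_j(s_j)\le b.$$
So all of them are tight, and $s_j\in S_j\cup\{0\}$ for all $j\in J$.

The vector $z_j=s_j/D-\xi$ therefore satisfies $Hz=0$ and $z_j\in L_j\cup\{-\xi\}$. If some $z_j=-\xi$, choose $i\in R$ with $A_{ij}\ge1$. Since $H$ is nonnegative, $(Hz)_i\le-\xi+\sigma\mu<0$, a contradiction. ∎

These lemmas give the hardness theorem.

**Theorem 4.1.** Let $\mathcal N$ be a recursively enumerable class of networks with weights in $\Omega$. Suppose that $\mathcal N$ is closed under reversal and has unbounded influence-width. Then SBSN on $\mathcal N$ is $\mathsf{W[1]}$-hard parameterized by the number of voters, under both majority and plurality. This holds even if every cost function is nondecreasing and differs from a linear function by at most one.

*Proof.* Given $(G,k)$, enumerate $\mathcal N$ and search each network exhaustively for a $t$-crossbar with $|R|+|J|\le n/2$. By Lemma 4.5 the search ends. Its running time, and the values $n,\delta,\eta,\sigma$, are computable functions of $k$.

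The lists, and the numbers $b$ and $m$, have size at most $f(k)N^6$ for a computable $f$. So the election can be written down in FPT time. Lemmas 4.7 and 4.8 prove correctness. ∎

The model of [18] allows a direct shift $s_j$ to exceed $\tau_j$. The solution built in Lemma 4.8 never does this, so the theorem also holds if such shifts are forbidden.

### 4.5 The dichotomy

**Theorem 4.2.** Assume $\mathsf{FPT}\ne\mathsf{W[1]}$. Let $\mathcal N$ be a recursively enumerable class of networks with weights in $\Omega$ that is closed under reversal. The following are equivalent.

1. The class $\mathcal N$ has bounded influence-width.
2. SBSN on $\mathcal N$ under majority is polynomial-time solvable.
3. SBSN on $\mathcal N$ under majority is FPT in the number of voters.
4. SBSN on $\mathcal N$ under plurality is FPT in the number of voters.

*Proof.* By Theorem 3.1, the first statement implies the others. If it fails, Theorem 4.1 excludes the others. ∎

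An undirected network is its own reversal. So Lemma 3.1 gives our main result.

**Corollary 4.1.** Assume $\mathsf{FPT}\ne\mathsf{W[1]}$. For every recursively enumerable class of undirected unit-weight networks, each of statements 2–4 holds if and only if the class has bounded clique-width.

**Corollary 4.2.** Assume $\mathsf{FPT}\ne\mathsf{W[1]}$, and let $\mathcal H$ be a recursively enumerable class of graphs. Consider all networks, with arbitrary directions and rational weights, whose underlying graph is a spanning subgraph of a member of $\mathcal H$. On these networks, SBSN under majority is polynomial-time solvable if and only if $\mathcal H$ has bounded treewidth.

*Proof.* Theorem 3.1 gives the algorithm. If the treewidth is unbounded, the grid theorem for graphs (see [6]) gives subgraphs that are subdivisions of arbitrarily large walls. Keeping the other vertices isolated, we obtain planar spanning subgraphs of unbounded treewidth. These have unbounded rank-width [11]. Now apply Corollary 4.1 to the class of all spanning subgraphs of members of $\mathcal H$. ∎

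### 4.6 Limits of the dichotomy

The direction of influence can decide the complexity.

**Theorem 4.3.** There is a decidable class of unit-weight networks of unbounded influence-width on which SBSN under majority is polynomial-time solvable, while on the reversed networks it is $\mathsf{W[1]}$-hard in the number of voters.

*Proof.* For each square grid, take one voter for each vertex and one for each edge, $n_0$ in total. Add an arc from each vertex to each incident edge, and arcs in both directions between any two edge-voters. Finally, add $2^{n_0}$ isolated voters.

In the reversed network, the vertex rows and edge columns form the incidence matrix of the grid. Over $\mathbb F_2$ it represents the cycle matroid of the grid. Hence the influence-width is unbounded. For a large grid, deleting one row leaves a $t$-crossbar with $|R|+|J|\le n_0\le n/2$. The reduction of Section 4.4 therefore applies.

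For the original network, guess a set $W$ of non-isolated voters to be convinced, and guess the total direct shift $a$ of the edge-voters. There are at most $n^2m$ guesses. A knapsack dynamic program finds the cheapest way to reach the total $a$. Sorting finds the cheapest $\max\{0,q-|W|\}$ isolated voters to convince.

It remains to minimize $\sum_v\pi_v(s_v)$ over the vertex-voters, subject to
$$s_v\ge\tau_v\ \ (v\in W),\qquad s_u+s_v\ge\tau_{uv}-a\ \ (uv\in W).$$
The grid is bipartite. Replacing $s_v$ by $m-1-s_v$ on one side turns the constraints into bounds and difference constraints. These are implications between the Boolean variables $[s_v\ge\ell]$, and the cost is affine in those variables. This is a minimum-weight closure problem, which one minimum cut solves [22]. ∎

The one-unit surcharge in Theorem 4.1 cannot be removed unless $\mathsf{FPT}=\mathsf{W[1]}$.

**Observation 4.1.** With unit weights and linear costs, SBSN under majority or plurality is FPT in the number of voters on all networks.

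*Proof.* Guess a winning set of voters to convince. What remains is an integer linear program in $n$ variables, which is FPT in $n$ [19]. ∎

Finally, statement 4 of Theorem 4.2 cannot be strengthened to polynomial time unless $\mathsf P=\mathsf{NP}$.

**Observation 4.2.** SBSN under plurality is NP-hard on disjoint unions of triangles with unit weights.

*Proof.* Take an instance of Exact Cover by 3-Sets with $3r$ elements, each in at most three sets. The candidates are $c$ and the elements. Ties favor $c$, and the budget is $r$.

For each set, create a triangle of voters with costs $\pi(s)=s$. Each of them ranks a different element of the set first and $c$ second. Add triangles of voters with prohibitive costs until every element has $3r+1$ first places.

The briber can affect at most $r$ triangles, so $c$ gets at most $3r$ first places. She wins exactly when the affected triangles take a vote from every element, that is, when they form an exact cover. ∎

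## 5 Conclusion

Assuming $\mathsf{FPT}\ne\mathsf{W[1]}$, we have determined the recursively enumerable classes of undirected unit-weight networks on which shift bribery under majority, with arbitrary candidates and costs, is polynomial-time solvable. They are the classes of bounded clique-width. Influence-width gives the corresponding answer for classes closed under reversal with weights from a fixed finite set of rationals.

Our reduction uses many candidates and slightly nonlinear costs. It does not classify the problem for a fixed number of candidates or for exactly linear costs. Directed classes that are not closed under reversal also remain open. Theorem 4.3 shows that their classification must account for minimum-cut algorithms as well as dynamic programming.
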